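# A Sharp Ceiling on the Cost of Privacy Options under Normally Distributed Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much hassle the operator of an ad-supported service can ever need to attach to its privacy options. We allow any number of service variants and any menu of lotteries over them. Users are risk neutral and have jointly normal utilities, with arbitrary means and arbitrary nondegenerate covariance. Our main result is that every menu can be replaced by one in which no cost exceeds the *spread* of the mean utilities, *i.e.*, the largest mean minus the smallest. The new menu has the same market shares, gives at least the same average user surplus, and retains every option that was free. With three or more variants, counting abstention, no lower ceiling has this property, whatever the covariance. When all means are equal, all costs can be abolished without changing revenue, and average surplus rises strictly if a positive fraction of users was paying. The ceiling extends to Bayesian mechanisms with finitely many outcomes and independent users who have normal private values. With equal means, every such mechanism that burns money is *ex ante* Pareto dominated by one that has no payments and the same distribution of outcomes.

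## 1 Introduction

A website that earns more from targeted than from untargeted advertising has a reason to make opting out tedious, and many opt-out procedures are in fact hard to use [11]. The effort that users spend on them is a pure loss. Its only value to the operator is that it sorts users: those who care a great deal about privacy make the effort and stay, while the others accept targeting.

Feigenbaum, Mitzenmacher, and Zervas [8] asked when an operator should keep this cost low. They considered one targeted and one private variant of a service. If a user's utilities for the two are independent standard normal variables, and a private user brings in $\gamma$ times the revenue of a targeted one, then the best cost is zero when $\gamma\ge\sqrt2-1$. For smaller positive $\gamma$, it is positive and finite.

This leaves open whether the operator needs the cost, or uses it only for lack of other instruments. A service can have many variants, one for each combination of data uses. It can also offer partial privacy, *e.g.*, by targeting a user on a random fraction of her visits. Choosing among all such menus is a multidimensional screening problem, and such problems can seldom be solved explicitly.

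We show that, for normal utilities, the question about costs can be answered without finding the optimal menu. Let $\sigma$ be the difference between the largest and smallest mean utilities of the variants, with abstention counted as a variant. We prove the following.

– **A ceiling.** Every menu of lotteries can be replaced by one whose costs are at most $\sigma$, with the same market shares, at least the same average surplus, and all of the original free options (Theorem 1). The ceiling does not depend on the number of variants, the covariances, or the revenues.

– **Equal means.** If $\sigma=0$, as in the main single-provider results of [8], then any menu under which a positive fraction of users pays can be replaced by a free menu with the same shares and strictly higher average surplus (Corollary 1).

– **Sharpness.** For every nondegenerate normal distribution on at least three variants and every ceiling below $\sigma$, some menu has no replacement that respects the ceiling and keeps its shares and free options (Theorem 2).

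– **Interacting users.** The ceiling and the strict improvement extend to Bayesian incentive compatible mechanisms for independent users with normal private values, under arbitrary constraints on who can receive which variant (Theorem 3).

## 2 Related Work

Our model extends the single-provider model of Feigenbaum, Mitzenmacher, and Zervas [8]. Berbeglia, Flores, and Gallego [3] study a related problem in which a firm can make products harder to obtain. They bound the gain over simply withholding products, for menus without lotteries.

A hassle cost is a form of *money burning*. Hartline and Roughgarden [14] and Condorelli [6] characterize surplus-maximizing mechanisms for one-dimensional types; with a nondecreasing hazard rate, nothing should be burned. Drexl and Kleiner [7] reach a similar conclusion for strategy-proof choice between two alternatives. Our equal-means results are counterparts of these for normal types of any dimension.

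Noda and Okada [15] treat many objects. For a continuum market with equal supplies and i.i.d. values whose distribution function is log-concave, they reduce the problem exactly to one dimension and characterize when screening is unnecessary. Their reduction relies on symmetry and on independence across objects, and we assume neither. Goldner and Lundy [9] and Goldner, Lundy, and Tsilivis [10] give approximation guarantees for multidimensional consumer utility.

Tokarski compares tolls with quality reductions in deterministic mechanisms for two goods [19], and studies optimal menus when transfers are prohibited [20]. Yang [21] gives conditions under which wasteful instruments add nothing to one-dimensional screening with money. Babaioff, Nisan, and Shaulker [1] show that burning money can help by an unbounded factor in dominant-strategy bilateral trade. We know of no earlier result that identifies the largest cost needed to reproduce given market shares.

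Our proofs borrow three ideas. Writing the objective as a linear functional of the user's indirect utility is standard [16]. Chambolle, Goldman, and Novaga [5] proved, by viscosity methods, that a class of Gaussian variational problems preserves convexity. The convexity assertion in our Lemma 2 is a special case of their Theorem 5.1; we give a direct proof because we also need to control the intercepts of tangent planes. Finally, replacing a report by a surrogate with the same distribution comes from Hartline and Lucier [13], Hartline, Kleinberg, and Malekian [12], and Bei and Huang [2].

## 3 Single-user case

A provider has *variants* $0,1,\dots,d$, one of which may be abstention. A user's utilities for them are
$$U=(U_0,\dots,U_d)=\mu+AZ,$$
where $Z$ is standard normal in $\mathbb R^D$. We assume throughout that $U$ is *nondegenerate*, meaning that the differences $U_1-U_0,\dots,U_d-U_0$ have a nonsingular covariance matrix. The *spread* is $\sigma=\max_i\mu_i-\min_i\mu_i$.

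Let $\Delta$ be the simplex of lotteries over the variants. An *option* is a pair $(q,c)\in\Delta\times[0,\infty)$, and it gives the user utility $q\cdot U-c$. She commits to an option before its lottery is drawn. An option is *free* if $c=0$, and *moderate* if
$$c\le q\cdot\mu-\min_i\mu_i .$$
A moderate option costs at most $\sigma$.

A *menu* $M$ is a nonempty closed set of options. It is free, or moderate, if all of its options are. The user picks a best option $(q_M,c_M)$. The *market shares* are $s(M)=\mathbb E[q_M]$, and the *average surplus* is $\mathbb E[q_M\cdot U-c_M]$. Revenue may be any function of the shares.

The model of [8] has $d=2$, $U_0=0$, and revenue proportional to $s_1+\gamma s_2$. Its menu offers variants 0 and 1 for free and variant 2 at cost $c$.

### 3.1 Options as affine functions

Subtracting a constant from all utilities, we assume that $\min_i\mu_i=0$. The utility of $(q,c)$ is then $p\cdot Z+b$, where
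$$p=A^{\mathsf T}q,\qquad b=q\cdot\mu-c .$$
By nondegeneracy, $q\mapsto p$ is an affine bijection from $\Delta$ to a polytope $K$. Thus $q\cdot\mu=\ell(p)$ for an affine function $\ell$ that is nonnegative on $K$.

We identify $(p,b)$ with the affine function that has *slope* $p$ and *intercept* $b$. For $p\in K$, it is an option exactly when $b\le\ell(p)$. An option is moderate exactly when $b\ge0$. In particular, free options have nonnegative intercepts, and every pair with $p\in K$ and $b<0$ is an option.

The indirect utility
$$u_M(z)=\max_{(p,b)\in M}\,(p\cdot z+b)$$
is convex and Lipschitz. Wherever it is differentiable, the best option is unique and is the tangent plane. We will use the following form of this fact.

**Observation 1.** *Let $u$ be convex and differentiable at $z$, and let $f_k\to u$ pointwise. Suppose that $(p_k,b_k)$ lies below $f_k$, that $p_k\in K$, and that $p_k\cdot z+b_k\to u(z)$. Then $(p_k,b_k)$ converges to the tangent plane of $u$ at $z$.*

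Indeed, the sequence is bounded, and each limit point lies below $u$ and touches it at $z$.

Let $L^2$ be the Hilbert space with inner product $\langle f,g\rangle=\mathbb E[f(Z)g(Z)]$. Gaussian integration by parts gives
$$A^{\mathsf T}s(M)=\mathbb E[\nabla u_M(Z)]=\mathbb E[Z\,u_M(Z)].\tag{1}$$

Let $\mathcal C$ be the set of convex functions $f:\mathbb R^D\to\mathbb R$ such that
$$f(\lambda z)\le\lambda f(z)\qquad\text{for all } z \text{ and all }\lambda\ge1.\tag{2}$$
Such functions grow at most linearly, so they are Lipschitz. The set $\mathcal C$ is a convex cone that contains all linear functions, the nonnegative constants, and $|z|$. It is closed in $L^2$, because a sequence of convex functions that converges almost everywhere to a finite limit converges everywhere.

A convex function is in $\mathcal C$ if and only if all of its supporting planes have nonnegative intercepts. The "if" direction is immediate. Conversely, if $p$ is a subgradient at $z$, then $f(z)+p\cdot z\le f(2z)\le2f(z)$, so $f(z)-p\cdot z\ge0$.

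### 3.2 A projection that preserves $\mathcal C$

Let $X$ be a standard normal variable, with density $\phi$, tail $\bar\Phi$, and hazard rate $H=\phi/\bar\Phi$. We have $H(a)=\mathbb E[X\mid X\ge a]$ and $H'=H(H-a)$. The function $H$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $H(a)-a\to0$ as $a\to\infty$. We also use Sampford's theorem [17] that *$H$ is convex on $\mathbb R$*.

**Lemma 1.** *Let $f(a,y)$ be convex and Lipschitz on $\mathbb R\times\mathbb R^{D-1}$, and put*
$$T(h,y)=\mathbb E[f(X,y)\mid X\ge h],\qquad m(y)=\inf_hT(h,y)\in[-\infty,\infty).$$
*Then $m$ is convex. If $f\in\mathcal C$, then also $m(\lambda y)\le\lambda m(y)$ for $\lambda\ge1$.*

*Proof.* To prove convexity, replace $f$ by $\mathbb Ef((a,y)+\delta Z)+\delta a^2$. This can only increase $T$, and the new $T$ converges pointwise to the old one as $\delta\to0$. Hence the new $m$ converges pointwise to the old one. We may therefore assume that $f$ is smooth, with bounded second derivatives and $f_{aa}\ge2\delta$. Restricting to a line, we may take $y$ to be a scalar.

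Put $G(a)=\int_a^\infty\bar\Phi$, so that $G=\phi-a\bar\Phi=H'\bar\Phi^2/\phi$. Differentiation and integration by parts give
$$T_h=H(h)\big(T-f(h,y)\big)=\frac{H(h)}{\bar\Phi(h)}\int_h^\infty f_a\bar\Phi\,da .$$
At a point where $T_h=0$, a second integration by parts gives $-f_a(h,y)G(h)=\int_h^\infty f_{aa}G\,da$. Because $H'$ is nondecreasing, at such a point we have
$$T_{hh}=-H(h)f_a(h,y)=\frac{H(h)}{G(h)}\int_h^\infty f_{aa}G\,da\ \ge\ \frac{H(h)^2}{\bar\Phi(h)}\int_h^\infty f_{aa}\frac{\bar\Phi^2}{\phi}\,da>0.\tag{3}$$
Moreover, $T_h<0$ for very negative $h$, and $T\to\infty$ as $h\to\infty$. Thus $T(\cdot,y)$ has a unique critical point. This point is its minimizer, and it depends smoothly on $y$. The other second derivatives are
$$T_{hy}=\frac{H(h)}{\bar\Phi(h)}\int_h^\infty f_{ay}\bar\Phi\,da,\qquad T_{yy}=\frac1{\bar\Phi(h)}\int_h^\infty f_{yy}\phi\,da .\tag{4}$$
Since $f_{ay}^2\le f_{aa}f_{yy}$, Equations 3 and 4 and the Cauchy–Schwarz inequality give $T_{hy}^2\le T_{hh}T_{yy}$ at the minimizer. Therefore $m''=T_{yy}-T_{hy}^2/T_{hh}\ge0$.

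For the second assertion, return to the original $f\in\mathcal C$. Let $X_h$ have the law of $X$ given $X\ge h$, and put $X'=X_h+(\lambda-1)H(h)$. The shift is nonnegative, so the density of $X'$ divided by $\phi$ is nondecreasing. Hence the law of $X'$ is a mixture of the laws of $X_{h'}$, for $h'\in[-\infty,\infty)$. Using this fact, Equation 2, and convexity, in that order, we obtain
$$m(\lambda y)\le\mathbb Ef(X',\lambda y)\le\lambda\,\mathbb Ef\Big(\tfrac1\lambda X_h+\big(1-\tfrac1\lambda\big)\mathbb EX_h,\ y\Big)\le\lambda T(h,y).$$
Now take the infimum over $h$. □

Write $K=\bigcap_{j=1}^J\{p:n_j\cdot p\le k_j\}$, with unit vectors $n_j$. Let $\mathcal G_j$ consist of those $f\in L^2$ for which $f(z)-k_jn_j\cdot z$ is nonincreasing in direction $n_j$, up to null sets. These sets are closed and convex, as is $\mathcal G=\bigcap_j\mathcal G_j$. A convex function lies in $\mathcal G$ exactly when all of its subgradients lie in $K$.

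Let $P_j$ and $P$ be the nearest-point projections onto $\mathcal G_j$ and $\mathcal G$. They are nonexpansive, and they commute with the addition of constants.

**Lemma 2.** *$P$ maps $\mathcal C$ into $\mathcal C$.*

*Proof.* We first treat a single $P_j$. After rotating and subtracting a linear function, we are projecting $f(a,y)\in\mathcal C$ onto the cone of functions that are nonincreasing in $a$. We claim that the projection is
$$\hat f=\max\{f^\downarrow,m\},\qquad\text{where } f^\downarrow(a,y)=\inf_{a'\le a}f(a',y).\tag{5}$$

It suffices to check this for each fixed $y$. If $f$ is nonincreasing, then $\hat f=f$. Otherwise $f(a)\to\infty$ as $a\to\infty$, and $T$ attains its infimum at some $h\in[-\infty,\infty)$.

– If $h$ is finite, then $f(h)=T(h)=m$. So $f$ cannot be nondecreasing on $[h,\infty)$, and by convexity it decreases on $(-\infty,h]$.

– If $h=-\infty$, then $T(a)\ge m=\mathbb Ef(X)$ implies $\mathbb E[f(X)\mid X\le a]\le m$. So $f^\downarrow\le m$.

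In both cases, $\hat f=f$ to the left of $h$ and $\hat f=m$ to the right. Hence $\int_a^\infty(f-\hat f)\phi\ge0$ for all $a$, with equality for $-\infty\le a\le h$. It follows that $\int(f-\hat f)\hat f\phi=0$, and that $\int(f-\hat f)\psi\phi\le0$ for every nonincreasing square-integrable $\psi$. These conditions characterize the projection, so the claim holds.

The function $f^\downarrow$ is convex and satisfies Equation 2. By Lemma 1, the same is true of $m$. Thus $\hat f\in\mathcal C$.

We pass to the intersection by Browder's method [4]. Fix $g\in\mathcal C$ and $\beta\in(0,1)$. The contraction $f\mapsto\beta g+\frac{1-\beta}J\sum_jP_jf$ preserves $\mathcal C$, so it has a fixed point $f_\beta\in\mathcal C$. The fixed-point equation is the first-order condition for minimizing the convex functional
$$\beta\|f-g\|^2+\frac{1-\beta}J\sum_j\operatorname{dist}(f,\mathcal G_j)^2 .$$
Comparison with $Pg$ shows that $\|f_\beta-g\|\le\|Pg-g\|$, and that $\operatorname{dist}(f_\beta,\mathcal G_j)\to0$ as $\beta\to0$. A weak limit point of $f_\beta$ therefore lies in $\mathcal G$ and is no farther from $g$ than $Pg$ is. So it equals $Pg$. Because $\mathcal C$ is closed and convex, it is weakly closed, and $Pg\in\mathcal C$. □

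### 3.3 Lowering the costs

The next lemma is the main step. We move an optimal menu slightly in the direction of the objective and project the result. This raises the lowest intercepts, but it may give other options negative costs. We therefore splice the low-intercept part of the new family onto the high-intercept part of the old one.

**Lemma 3.** *Let $F$ be a closed, possibly empty, set of free options, and let $t\in\mathcal C$. Among all menus that contain $F$, the quantity $\langle t,u_M\rangle$ is maximized by a moderate menu.*

*Proof.* For $C\ge0$, let $\mathcal M_C$ be the family of menus that contain $F$ and whose intercepts are all at least $-C$. This family is compact in the Hausdorff metric, and $M\mapsto u_M\in L^2$ is continuous on it. Put
$$V(C)=\max_{M\in\mathcal M_C}\langle t,u_M\rangle .$$
The indirect utility of any menu is the increasing limit of those of its truncations to $b\ge-C$. It therefore suffices to show that $V$ is constant. We may assume that $t-\alpha\in\mathcal C$ for some $\alpha>0$, since the general case follows by applying this case to $t+\alpha$ and letting $\alpha\to0$.

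The function $V$ is nondecreasing. It is also Lipschitz: for $0\le C'\le C$, replacing each intercept $b$ by $\max\{b,-C'\}$ maps $\mathcal M_C$ into $\mathcal M_{C'}$ and changes $u_M$ by at most $C-C'$. So it is enough to prove that, for each $C>0$,
$$V(C-\varepsilon\alpha)\ge V(C)-o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.\tag{6}$$

*Projection.* Let $M$ attain $V(C)$, and put $u=u_M$ and $w=P(u+\varepsilon t)$. Since $Pu=u$, we have
$$\|w-u\|\le\varepsilon\|t\|.\tag{7}$$
Both $u+C$ and $t-\alpha$ belong to $\mathcal C$, so Lemma 2 gives $w+C-\varepsilon\alpha\in\mathcal C$. Hence $w$ is the maximum of the compact family
$$W=\{(p,b):p\in K,\ b\ge-C+\varepsilon\alpha,\ (p,b)\text{ lies below }w\}.$$
The functions $w$ are uniformly Lipschitz, so Equation 7 implies that $w\to u$ pointwise.

*Splicing.* Fix $\theta\in(-C,0)$ such that the intercept chosen from $M$ equals $\theta$ with probability zero. Let $N$ be the set of points of $\operatorname{conv}(M\cup W)$ that have intercept $\theta$. Using superscripts to restrict intercepts, define
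$$M_1=M^{\ge\theta}\cup N\cup W^{\le\theta},\qquad M_2=M^{\le\theta}\cup N\cup W^{\ge\theta}.$$
Let $u_1$ and $u_2$ be the pointwise maxima of these two families.

Every element of $M_1$ either belongs to $M$ or has a negative intercept, so it is an option. Also, $F\subseteq M^{\ge\theta}$. Thus $M_1\in\mathcal M_{C-\varepsilon\alpha}$ for small $\varepsilon$. The family $M_2$ need not be a menu, but $u_2\in\mathcal G$.

We claim that both families are nonempty and that
$$\min\{u,w\}\le u_i\le\max\{u,w\}\qquad(i=1,2).\tag{8}$$
The upper bound is clear. For the lower bound, fix $z$, and take a best element of $M$ and a best element of $W$ at $z$. If either lies in $M_i$, we are done. Otherwise their intercepts lie on opposite sides of $\theta$, and a convex combination of the two lies in $N$.

Now fix a point $z$ at which $u$ is differentiable and its tangent plane has intercept less than $\theta$. By Equation 8 and Observation 1, the best elements at $z$ of $M$, $W$, $M_1$, and $M_2$ all converge to that tangent plane as $\varepsilon\to0$. For small $\varepsilon$, they all have intercepts less than $\theta$. In that range, $M_1$ coincides with $W$ and $M_2$ coincides with $M$. So $u_1(z)=w(z)$ and $u_2(z)=u(z)$.

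If the tangent plane has intercept greater than $\theta$, the same argument gives $u_1(z)=u(z)$ and $u_2(z)=w(z)$. Consequently, the probability of the set $B_\varepsilon=\{u_1+u_2\ne u+w\}$ tends to zero. Equation 8 gives $|u_1+u_2-u-w|\le|w-u|$, and so
$$|\langle t,\,u_1+u_2-u-w\rangle|\le\|t\,\mathbf 1_{B_\varepsilon}\|\cdot\varepsilon\|t\|=o(\varepsilon).\tag{9}$$

*Comparison.* Because $u_2\in\mathcal G$, the projection satisfies $\langle u+\varepsilon t-w,\ w-u_2\rangle\ge0$. Therefore
$$\varepsilon\langle t,w-u_2\rangle\ge\langle w-u,\ w-u_2\rangle\ge0,$$
where the last inequality holds because $u_2$ lies between $u$ and $w$. Together with Equation 9, this yields
$$\langle t,u_1-u\rangle=\langle t,w-u_2\rangle+\langle t,u_1+u_2-u-w\rangle\ge-o(\varepsilon),$$
which proves Equation 6. □

We can now prove the main result. The weight $\omega=1$ corresponds to average surplus.

**Theorem 1.** *Let $U$ be nondegenerate normal, and let $\omega\in\mathcal C$. For every menu $M$, there is a moderate menu $M'$ that contains all free options of $M$ and satisfies*
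$$s(M')=s(M),\qquad\langle\omega,u_{M'}\rangle\ge\langle\omega,u_M\rangle .$$
*In particular, all costs can be held to at most $\sigma$ without changing the shares, lowering average surplus, or withdrawing a free option.*

*Proof.* Let $F$ be the set of free options of $M$, and define $\mathcal M_0$ as above. A Minkowski average of menus in $\mathcal M_0$ lies in $\mathcal M_0$, and its indirect utility is the average of theirs. Hence
$$S=\big\{\big(\mathbb E[Zu_{M'}(Z)],\ \langle\omega,u_{M'}\rangle\big):M'\in\mathcal M_0\big\}$$
is compact and convex. If the theorem fails, then, by Equation 1, the corresponding point for $M$ lies outside the closed convex set $S-(\{0\}\times[0,\infty))$. Strict separation gives $e\in\mathbb R^D$ and $\beta\ge0$ such that the function $t(z)=e\cdot z+\beta\omega(z)$ satisfies $\langle t,u_M\rangle>\langle t,u_{M'}\rangle$ for all $M'\in\mathcal M_0$. Since $t\in\mathcal C$, this contradicts Lemma 3. □

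*Remark 1.* Because free options are retained, users who could abstain at no cost can still do so. The same holds for any free option that a regulator requires.

### 3.4 Equal means, $\sigma=0$

When the means are equal, moderate menus are free. A different weight then gives a strict gain.

**Corollary 1.** *Let $U$ be nondegenerate normal with equal means, and let $M$ be a menu with $\Pr[c_M>0]>0$. Then some free menu contains the free options of $M$, has the same shares, and gives strictly higher average surplus.*

*Proof.* Apply Theorem 1 with $\omega(z)=|z|$. Write $Z=R\Theta$, where $R=|Z|$ and $\Theta$ are independent, and put $\kappa=\mathbb ER^2/\mathbb ER$. For the indirect utility $u$ of any menu, the ratio $u(r\Theta)/r=\max(p\cdot\Theta-c/r)$ is nondecreasing in $r$. Since $\mathbb E[(R-\kappa)R]=0$, we have
$$\mathbb E[(R-\kappa)u(Z)]=\mathbb E\Big[(R-\kappa)R\Big(\frac{u(R\Theta)}R-\frac{u(\kappa\Theta)}\kappa\Big)\Big]\ge0 .$$
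Equality holds exactly when $u$ is positively homogeneous. The function $u_{M'}$ is homogeneous. The function $u_M$ is not, because $c_M=Z\cdot\nabla u_M-u_M$ is positive with positive probability. Hence
$$\kappa\,\mathbb Eu_{M'}=\mathbb E[Ru_{M'}]\ge\mathbb E[Ru_M]>\kappa\,\mathbb Eu_M .\qquad□$$

*Remark 2.* Lotteries are essential here. In the uncorrelated model of [8] with $0<\gamma<\sqrt2-1$, a positive finite cost earns more than either offering the private variant for free or withholding it.

### 3.5 Unequal means, $\sigma>0$

The ceiling cannot be lowered for any mean vector or covariance.

**Theorem 2.** *Let $U$ be nondegenerate normal, let $d\ge2$, and let $0\le\bar c<\sigma$. There is a menu $M$ such that every menu with the same shares that contains the free options of $M$ charges a positive fraction of users more than $\bar c$.*

*Proof.* Relabel the variants so that 0 has the smallest mean and 1 has the largest. Our menu will use only variants 0, 1, and 2. In any menu with the same shares, options that involve other variants are chosen with probability zero and can be deleted. So assume that $d=2$.

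Write $U_i-U_0=a_i\cdot(Z+\nu)$ for $i=1,2$, where $Z$ is now standard normal in $\mathbb R^2$. Choose the axes so that $a_1=(L,0)$ with $L>0$ and the second coordinate of $a_2$ is negative. Then $L\nu_1=\sigma$.

For small $\eta>0$, measure utilities relative to the lottery $(1-\eta,0,\eta)$. This does not affect choices. An option with slope $p$ and cost $c$ then has utility $p\cdot(z+\nu)-c$, where $p$ ranges over the triangle with vertices
$$v_0=-\eta a_2,\qquad v_1=a_1-\eta a_2=(l,\delta),\qquad v_2=(1-\eta)a_2 .$$
The top edge $v_0v_1$ is horizontal, at height $\delta>0$, and the origin lies on the edge $v_0v_2$. Fix $k\in(0,L)$ with $k\nu_1>\bar c$. Take $\eta$ so small that $e=(k,\delta)$ lies strictly between $v_0$ and $v_1$, and that
$$e\cdot\nu>\bar c,\qquad k\nu_1>\delta H(-\nu_2).\tag{10}$$

Consider maximizing $\mathbb E[(e\cdot Z)u_M(Z)]$ over menus that offer the slopes $0$ and $v_1$ for free. This objective is an affine function of the shares, and a maximizer exists by Lemma 3. Any menu that has the shares of a maximizer and contains its free options is again a maximizer. It therefore suffices to show that every maximizer charges a positive fraction of users more than $\bar c$. Let $u$ be the indirect utility of a maximizer.

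*Reduction to one edge.* Replace each option $(p,c)$ by $(p+\tau e,\ c+\tau e\cdot\nu)$, with $\tau\ge0$ as large as the triangle allows. Keep the free option with slope $0$, and take the closure. The utility of a replaced option changes by $\tau e\cdot z$. So $u$ weakly rises where $e\cdot z>0$ and weakly falls where $e\cdot z<0$. By optimality and continuity, $u$ does not change. Hence
$$u=\max\{0,u_{N_0},u_{N_2}\},$$
where $N_i$ is a menu with slopes on the edge $v_iv_1$ that offers $v_1$ for free.

Put $\underline u=\max\{0,v_1\cdot(z+\nu)\}$. If $u_{N_i}(z)>\underline u(z)$, then $v_i\cdot(z+\nu)>0$. This cannot hold for both $i=0$ and $i=2$, because $v_0$ and $v_2$ point in opposite directions. Thus
$$u=\max\{0,u_{N_0}\}+\max\{0,u_{N_2}\}-\underline u .$$
This identity holds for any two such menus. So $N_0$ must maximize $\mathbb E[(e\cdot Z)\max\{0,u_{N_0}\}]$ among menus on its edge that offer $v_1$ for free.

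*Solution on that edge.* Write $u_{N_0}(z)=g(z_1)+\delta z_2$, and put $\Lambda(x)=l(x+\nu_1)+\delta\nu_2$. Because $v_1$ is free, $g\ge\Lambda$, with equality for $x\ge-\nu_1$. The objective is $\int\Psi(x,g(x))\phi(x)\,dx$, where
$$\Psi(x,g)=\mathbb E\big[(kx+\delta Z_2)(g+\delta Z_2)^+\big],\qquad\frac{\partial\Psi}{\partial g}=\bar\Phi(-g/\delta)\big(kx+\delta H(-g/\delta)\big).$$
For $x<0$, the function $\Psi(x,\cdot)$ strictly increases up to
$$g^\circ(x)=-\delta H^{-1}(-kx/\delta)$$
and strictly decreases afterward. Since $H$ is increasing and convex, $g^\circ$ is convex. Since $H(a)-a\to0$, we have $g^\circ(x)-kx\to0$ as $x\to-\infty$.

The convex function $g^\circ-\Lambda$ thus tends to $+\infty$ as $x\to-\infty$, and it is negative at $-\nu_1$ by Equation 10. It therefore has exactly one zero $\bar x<-\nu_1$. Under our constraints on $g$, the unique pointwise optimum equals $g^\circ$ to the left of $\bar x$ and $\Lambda$ to the right.

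This optimum comes from a menu. The tangent lines of $g^\circ$ at points $x\le\bar x$ have slopes in $[k,l]$ and lie below $\Lambda$ on $[\bar x,\infty)$. The cost of such a line is its distance below $\Lambda$ at $-\nu_1$, which is nonnegative. Hence every maximizer has $g=g^\circ$ on $(-\infty,\bar x]$.

*The costs.* On the open set where $z_1<\bar x$ and $g^\circ(z_1)+\delta z_2>0$, we have $u(z)=g^\circ(z_1)+\delta z_2$. The function $\rho(x)=g^\circ(x)-kx$ is convex and tends to zero at $-\infty$. So
$$0\le|x|\rho'(x)\le2\big(\rho(x/2)-\rho(x)\big)\to0\qquad\text{as }x\to-\infty .$$
As $z_1\to-\infty$ in this open set, the tangent plane of $u$ therefore has slope tending to $e$ and intercept tending to $0$. The cost of the chosen option tends to $e\cdot\nu$, which exceeds $\bar c$. □

*Remark 3.* The theorem concerns the guarantee of Theorem 1 over all menus, and its example has a free lottery that must be retained. For a particular revenue function, a lower ceiling may suffice.

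## 4 A many-user game

Users may compete for a limited number of ad-free slots, or they may all be subject to a single data policy. To cover such cases, let there be $n$ users and a finite set of *outcomes*, each of which assigns a variant to every user. User $i$ has a nondegenerate normal utility vector $U^i$, with its own mean, covariance, and spread $\sigma_i$. These vectors are independent across users.

A *mechanism* maps reported utilities to a lottery over outcomes and a nonnegative cost for each user. Costs are burned. A mechanism is *Bayesian incentive compatible* (BIC) if truthful reporting is optimal for almost every type of each user, given that the others report truthfully.

**Theorem 3.** *Suppose that the users are independent and have nondegenerate normal utilities. For every BIC mechanism, there is a BIC mechanism such that:*

1. *the ex ante distribution of the outcome is unchanged;*
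2. *each user's ex ante expected utility is at least as high;*
3. *user $i$ never pays more than $\sigma_i$; and*
4. *every user with $\sigma_i=0$ who had a positive expected cost is strictly better off ex ante.*

*If the original mechanism gives almost every type of user $i$ an interim utility of at least $U^i_0$, then so does the new one.*

*Remark 4.* Taking the variants to be the outcomes themselves gives social choice among any finite number of alternatives. Suppose that each voter's normal utilities have equal means, with any nondegenerate covariance. Then every BIC mechanism that burns a positive expected amount is *ex ante* Pareto dominated by a randomized voting rule without payments. This applies, for example, to the pivot mechanism when its receipts are discarded.

*Proof.* Preserving each user's shares is not enough, because the other users are affected by the whole distribution of her reports. We first strengthen Theorem 1.

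**Lemma 4.** *The menu $M'$ in Theorem 1 can be chosen so that $\mathbb E\psi(q_{M'})\le\mathbb E\psi(q_M)$ for every continuous convex function $\psi$ on $\Delta$.*

*Proof.* Normalize $\min_i\mu_i=0$, and suppose first that $M=\{(q_j,c_j)\}$ is finite. Form an auxiliary model with one variant for each option of $M$. Variant $j$ has utility $q_j\cdot U+\delta Z'_j$, where $Z'$ is an independent standard normal vector and $\delta>0$. This model is nondegenerate. Let $M^\delta$ offer variant $j$ at cost $c_j$.

Apply Theorem 1 to $M^\delta$, with the normal vector $(Z,Z')$ and the weight $\omega(Z)$, and call the resulting menu $N^\delta$. Map each option $(y,c)\in N^\delta$ to $(\sum_jy_jq_j,\ c)$. The auxiliary means $q_j\cdot\mu$ are nonnegative, so the image is a moderate menu in the original model. It contains the free options of $M$. If $y^\delta$ is the lottery chosen from $N^\delta$, then Jensen's inequality and the equality of shares give
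$$\mathbb E\,\psi\Big(\sum_jy^\delta_jq_j\Big)\le\sum_js_j(M^\delta)\,\psi(q_j).\tag{11}$$

Along some sequence $\delta\to0$, the image menus converge in the Hausdorff metric to a moderate menu $M'$. The noise changes the utility of any option by at most $\delta|Z'|$. Hence the inequality between weighted surpluses passes to the limit. By Observation 1, $\sum_jy^\delta_jq_j\to q_{M'}$ almost surely, and the option chosen from $M^\delta$ converges to the one chosen from $M$. So Equation 11 becomes the desired inequality. Linear functions $\psi$ show that the shares are preserved.

For general $M$, take increasing finite submenus $M_k$ whose union contains dense subsets of $M$ and of its free options. Then $u_{M_k}\uparrow u_M$. Let $M'$ be a Hausdorff limit point of the corresponding menus $M'_k$. Observation 1 and dominated convergence carry all of the conclusions to the limit. □

Now fix a user, and drop her index. Let $Q(x)$ and $c(x)$ be her interim lottery and expected cost when she reports $x$. Let $M$ be the closure of the set of options obtained in this way. If the participation condition holds, add variant 0 as a free option, which does not change $u_M$. Incentive compatibility gives $(Q(U),c(U))=(q_M,c_M)$ almost surely. Take $M'$ from Lemma 4, with $\omega=1$ if $\sigma>0$ and $\omega(z)=|z|$ if $\sigma=0$.

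**Lemma 5.** *There is a randomized map $U\mapsto\tilde U$ such that $\tilde U$ has the same distribution as $U$ and $\mathbb E[Q(\tilde U)\mid U]=q_{M'}(U)$ almost surely.*

*Proof.* We use Strassen's theorem [18]: if random vectors $\xi$ and $\zeta$ in a compact convex set satisfy $\mathbb E\psi(\xi)\le\mathbb E\psi(\zeta)$ for all continuous convex $\psi$, then they can be coupled so that $\mathbb E[\zeta\mid\xi]=\xi$. By Lemma 4, it applies to the laws of $q_{M'}(U)$ and $Q(U)$. Given $U$, draw $\zeta$ from this coupling, conditional on $\xi=q_{M'}(U)$. Then draw $\tilde U$ from the prior, conditional on $Q(\tilde U)=\zeta$. □

The new mechanism applies Lemma 5 independently to each report and runs the old outcome rule on the surrogates $\tilde U^i$. It charges each user the cost $c_{M'}$ of her best option in her own menu $M'$, evaluated at her report. Reports in the exceptional null set are treated as one fixed report outside it.

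Under truthful reporting, the surrogates are independent and have the prior distributions. This proves the first assertion. It also shows that a user who reports $x$ receives the interim option $(q_{M'}(x),c_{M'}(x))$. Every report thus yields an option of $M'$, and almost every truthful report yields the best one. So the mechanism is BIC, and the user's interim utility is that of $M'$.

The third assertion and the participation condition hold because $M'$ is moderate and retains the free options. The second and fourth follow from Lemma 4, together with the calculation in Corollary 1 when $\sigma=0$. Theorem 3 follows. □

## 5 Conclusion

With normal utilities and lotteries, the amount of hassle that a provider can need is set by the differences between average utilities. Variation in individual tastes, however large or correlated, does not raise it. In this model, a rule that caps costs at the spread takes no revenue from the provider, and the provider can comply without lowering average user surplus.

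The results have two practical limits. The welfare guarantee is an average, so individual types may lose. The proof is also an existence argument, and the replacement menu may contain infinitely many lotteries. We do not know how many are needed for a good approximation.

It remains open which other distributions admit a comparable ceiling. It is also open whether one holds among competing providers, none of which can offer lotteries over its rivals' services.
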